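\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rm}{\mathcal{R}_m}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\texttt{opt}}
\newcommand{\low}{\texttt{low}}
\newcommand{\high}{\texttt{high}}
\newcommand{\cone}{\texttt{cone}_\eps(\alpha)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Transformers as Support Vector Machines: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The attention layer of a transformer uses a softmax to decide which input tokens reach the output. Tarzanagh, Li, Thrampoulidis, and Oymak showed that training this layer solves a hard-margin SVM that separates the selected tokens from all others: both the regularization path and suitably initialized gradient descent converge in direction to an SVM solution. We give a short, self-contained proof of this equivalence. \textbf{(1)} For the regularization path, one chain of inequalities yields the Frobenius norm bias of the combined weights $W$ and the nuclear norm bias of the key-query pair $(K,Q)$. \textbf{(2)} For gradient descent, write $W=rU+V$, where $U$ is the SVM solution and $V\perp U$. A step increases $\|V\|^2$ by at most a constant times the increase of $r$. This fact gives both the invariance of a cone around $U$ and convergence in direction. It needs no smoothness bound, descent lemma, or case analysis, and it also provides a rate. \textbf{(3)} The first argument extends to local paths, sequence outputs, and nonlinear heads.
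\end{abstract}

\section{Introduction}

Self-attention \cite{VSP17} forms a weighted average of the tokens in a sequence, with weights learned through a softmax. To concentrate on one token, the attention parameters must tend to infinity, and the natural object of study is their limiting direction. The main result of \cite{TLTO23}, building on \cite{TLZO23}, identifies this direction with the solution of a hard-margin SVM. It has two halves, one for the regularization path (their Theorem 2) and one for gradient descent (their Theorem 5). The proofs are long, especially for gradient descent, and later treatments \cite{VDT24,JTA26} extend the method to new algorithms without shortening it.
\begin{quote}
\textbf{Q:} Which properties of softmax are responsible for the SVM equivalence, and how directly does it follow from them?
\end{quote}

We work with data $(Y_i,X_i,z_i)_{i=1}^n$. Here $Y_i\in\{-1,1\}$ is a label, $z_i\in\R^d$ is a query, and the rows $x_{i1},\dots,x_{iT}$ of $X_i\in\R^{T\times d}$ are the tokens, with $T\ge2$. Self-attention is the case $z_i=x_{i1}$. With $\mathbb{S}$ the softmax, $v\in\R^d$ a fixed head, and $\ell$ a decreasing loss, the risk is
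\begin{equation}\tag{ERM}\label{erm}
\Lc(W)=\frac1n\sum_{i=1}^n\ell\big(Y_i\,v^\top X_i^\top s_i\big),\qquad s_i=\mathbb{S}(X_iWz_i),\qquad W\in\R^{d\times d}.
\end{equation}
Our contributions are the following.

\begin{itemize}
\item \textbf{Regularization path (Sec.~\ref{sec:path}).} The excess risk is comparable to the softmax mass on the unselected tokens, and this mass determines the margin up to a constant. Theorem 2 of \cite{TLTO23} follows in a few lines. The underlying comparison with the SVM ray is that of \cite{RZH03,TLTO23}. We remove the separate proof of divergence and the analysis of how a non-convergent path violates a constraint.

\item \textbf{Gradient descent (Secs.~\ref{sec:global}--\ref{sec:local}).} Here we take a different route from \cite{TLTO23}. A single estimate on one step (Lemma~\ref{lem:step}) confines the iterates to a paraboloid around the SVM ray, and their Theorems 4 and 5 follow from it. The proof permits any fixed bound on the step size and gives a squared directional error of $O(1/\log k)$.

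\item \textbf{Local paths and general heads (Sec.~\ref{sec:seq}).} One more paragraph gives the most general path result of \cite{TLTO23}, their Theorems 7 and 9.
\end{itemize}

No result of \cite{TLTO23} is used in our proofs. We state explicitly two conditions that its proofs use tacitly: $\ell'$ does not vanish, and the cone defining the local path contains an SVM solution. Appendix~\ref{app:ex} shows that the statements are false without them.

\smallskip
\noindent\textbf{Overview.} Section~\ref{sec:prelim} fixes notation, and Sections~\ref{sec:path}--\ref{sec:seq} state the results. Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:disc} lists open problems. The appendix contains complete proofs.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm, $\|\cdot\|_\star$ is the nuclear norm, and $\|\cdot\|_\diamond$ is an arbitrary norm. The closed set of $d\times d$ matrices of rank at most $m$ is $\Rm$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on the data, head, loss, norm, and selected tokens. We write $f\asymp g$ for $cg\le f\le Cg$.

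\smallskip
\noindent\textbf{Optimization algorithms.} Gradient descent (GD) and the two regularization paths (RP) are
\begin{align}
W(k+1)&=W(k)-\eta\nabla\Lc(W(k)),\tag{W-GD}\label{gd}\\
\bar W_R&\in\arg\min\{\Lc(W):\|W\|\le R\},\tag{W-RP}\\
(\bar K_R,\bar Q_R)&\in\arg\min\{\Lc(KQ^\top):K,Q\in\R^{d\times m},\ \|K\|^2+\|Q\|^2\le2R\}.\tag{KQ-RP}
\end{align}
The following assumption is in force in all of our results.

\begin{assumption}\label{ass:loss}
The loss $\ell:\R\to\R$ is continuously differentiable and $\ell'<0$.
\end{assumption}

The arguments of $\ell$ in \eqref{erm} stay in a fixed compact interval, on which $-\ell'\asymp1$.

\subsection{Token margins and the attention SVM}

Fix a selection $\alpha\in[T]^n$ of one token per sequence, and let $J=\{(i,t):t\ne\alpha_i\}$ index the remaining tokens. Define
\[
F_{it}=(x_{i\alpha_i}-x_{it})z_i^\top,\qquad
\rho(W)=\min_{j\in J}\ip{F_j}{W},\qquad
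q(W)=\sum_{(i,t)\in J}s_{it}.
\]
We call $\rho$ the \emph{margin} and $q$ the \emph{leak}. The margin is continuous and positively homogeneous. The SVM problems of \cite{TLTO23} are
\begin{align}
&\min\{\|W\|:\rho(W)\ge1\},\tag{Att-SVM}\label{svm}\\
&\min\{\|W\|_\diamond:\rho(W)\ge1,\ W\in\Rm\}.\tag{$\diamond$-SVM}\label{dsvm}
\end{align}
The first is a special case of the second, and its solution is unique when it is feasible. Any solution $U$ of either problem has $\rho(U)=1$.

\begin{definition}[Scores and Optimality \cite{TLZO23,TLTO23}]\label{def:opt}
Token $x_{it}$ has score $\gamma_{it}=Y_iv^\top x_{it}$. Split $J$ into
\[
\low=\{(i,t)\in J:\gamma_{it}<\gamma_{i\alpha_i}\},\qquad\high=J\setminus\low.
\]
Indices $\opt_i\in\arg\max_t\gamma_{it}$ are called \emph{optimal}. Given an SVM solution $U$ for $\alpha$, a \emph{support index} is a $j\in J$ with $\ip{F_j}{U}=1$. The selection $\alpha$ is \emph{locally optimal} if every support index is in $\low$, that is, if $\ip{F_j}{U}>1$ for all $j\in\high$.
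\end{definition}

If the optimal indices are unique and $\alpha=\opt$, then $\high$ is empty. We write $\Lc_\alpha=\frac1n\sum_i\ell(\gamma_{i\alpha_i})$ for the risk of attending to $\alpha$ alone.

\section{Understanding the Regularization Path}\label{sec:path}

We first relate the risk to the margin through the leak.

\begin{lemma}[Risk, Leak, and Margin]\label{lem:leak}
For every selection $\alpha$ and every $W$,
\begin{equation}\label{leak}
\frac{1}{1+e^{\rho(W)}}\le q(W)\le nTe^{-\rho(W)}.
\end{equation}
If $\high$ is empty, then $\Lc-\Lc_\alpha\asymp q$ on all of $\R^{d\times d}$.
\end{lemma}

So a minimizer of the risk over a large ball maximizes the margin up to an additive constant. The constant disappears after normalization.

\begin{lemma}[Risk Minimizers Maximize the Margin]\label{lem:path}
Let $\Wc$ be the solution set of \eqref{dsvm}, let $U\in\Wc$, and put $\Xi=1/\|U\|_\diamond$. Let $\Ac\subseteq\Rm$ be a closed set that contains $\lambda U$ for all large $\lambda$, and suppose that $\Lc-\Lc_\alpha\asymp q$ on $\Ac$. If $W_R$ minimizes $\Lc$ over $\{W\in\Ac:\|W\|_\diamond\le R\}$, then $\operatorname{dist}\big(W_R/(R\Xi),\Wc\big)\to0$ as $R\to\infty$.
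\end{lemma}

The two lemmas give the first half of the SVM equivalence.

\begin{theorem}[{\cite[Theorem 2]{TLTO23}}]\label{thm:rp}
Let the optimal indices be unique, take $\alpha=\opt$, and let \eqref{svm} be feasible with solution $U$. As $R\to\infty$:
\begin{itemize}
\item $\bar W_R/R\to U/\|U\|$.
\item If \eqref{dsvm} with the nuclear norm has solution set $\Wc_\star\neq\emptyset$ and value $C_\star$, then
\[
\operatorname{dist}\big(\bar K_R\bar Q_R^\top/R,\ \Wc_\star/C_\star\big)\to0.
\]
\end{itemize}
\end{theorem}

For $m\ge d$ there is no rank constraint, so the nuclear norm problem is convex and $\Wc_\star\ne\emptyset$ is automatic.

\section{Gradient Descent and the Globally-Optimal Direction}\label{sec:global}

\subsection{The effect of one gradient step}

Let $\alpha$ be any selection for which \eqref{svm} is feasible, with solution $U$. We use the coordinates
\[
W=rU+V,\qquad r\in\R,\quad\ip{V}{U}=0.
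\]
Consider the region where the margin is large and the high-score tokens are far from attaining it:
\[
\Dc_{\eps,M}=\big\{W:\ \rho(W)\ge M,\ \text{ and }\ \ip{F_j}{W}\ge\rho(W)+\eps\|W\|\ \text{ for all }j\in\high\big\}.
\]

\begin{lemma}[One Step]\label{lem:step}
For every $\eps>0$ there is $M>0$ such that, for all $W\in\Dc_{\eps,M}$ and $\eta>0$, the point $W-\eta\nabla\Lc(W)=r^+U+V^+$ satisfies
\begin{equation}\label{step}
r^+-r\ge c\eta e^{-r},\qquad\|V^+\|^2-\|V\|^2\le C(1+\eta)(r^+-r).
\end{equation}
Hence $\Dc_{\eps,M}$ contains no stationary point, and every trajectory of \eqref{gd} that stays in $\Dc_{\eps,M}$ obeys
\begin{equation}\label{conv}
\|W(k)\|\to\infty,\qquad\left\|\frac{W(k)}{\|W(k)\|}-\frac{U}{\|U\|}\right\|^2=O\Big(\frac1{\log k}\Big).
\end{equation}
\end{lemma}

The implied constant in \eqref{conv} may depend on $\eta$ and the starting point. Geometrically, \eqref{step} says that the iterates move outward inside a paraboloid $\|V\|^2\le C(1+\eta)r+\text{const}$. The only direction in which a paraboloid extends to infinity is its axis.

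\subsection{Convergence from a separating iterate}

For unique optimal tokens, $\Dc_{\eps,M}$ is just $\{\rho\ge M\}$, and we obtain the following.

\begin{theorem}[{cf.\ \cite[Theorem 4]{TLTO23}}]\label{thm:global}
Under the hypotheses of Theorem~\ref{thm:rp}, there are $M,M'>0$ such that:
\begin{itemize}
\item The set $\{\rho\ge M\}$ contains no stationary point, and every GD trajectory that stays in it obeys \eqref{conv}.
\item If $\rho(W(1))\ge M'$ and $\Lc(W(k))\le\Lc(W(1))$ for all $k\ge1$, then $\rho(W(k))\ge M$ for all $k\ge1$.
\end{itemize}
\end{theorem}

Theorem 4 of \cite{TLTO23}, also proved there for unique optimal indices, concerns the set $\{\|W\|\ge R,\ \rho(W)\ge\mu\|W\|\}$ and trajectories assumed to stay in it. This set lies in $\{\rho\ge M\}$ once $R\ge M/\mu$, so the first item contains that theorem.

The second item makes the assumption on the trajectory unnecessary. In their setting $\rho(-\nabla\Lc(0))>0$ and $W(1)$ is a large multiple of $-\nabla\Lc(0)$, so $\rho(W(1))\ge M'$. Their later step sizes are at most the inverse of a Lipschitz constant of $\nabla\Lc$, and such steps never increase the risk.

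\section{Understanding Local Convergence}\label{sec:local}

GD can also settle on tokens that are only locally optimal. The second half of the SVM equivalence says that each such selection attracts a set of the form
\[
\Cc_{\mu,R}(U)=\left\{W:\ \|W\|\ge R,\ \frac{\ip{W}{U}}{\|W\|\,\|U\|}\ge1-\mu\right\}.
\]

\begin{theorem}[{\cite[Theorem 5]{TLTO23}}, with a rate]\label{thm:local}
Let $\alpha$ be locally optimal, with $U$ the solution of \eqref{svm}, and let $\bar\eta>0$. There are $\mu\in(0,1)$ and $R>0$ such that:
\begin{itemize}
\item $\Cc_{\mu,R}(U)$ contains no stationary point.
\item For every $\eta\in(0,\bar\eta]$ and every $W(0)\in\Cc_{\mu,R}(U)$, the iterates of \eqref{gd} obey \eqref{conv}.
\end{itemize}
\end{theorem}

The original statement is the case where $\bar\eta$ is the inverse of a smoothness constant of $\Lc$. Given Lemma~\ref{lem:step}, we need only keep the iterates in $\Dc_{\eps,M}$, and \eqref{step} does this too. On the boundary of a cone $\|V\|^2$ grows quadratically in $r$, whereas along the trajectory it grows at most linearly.

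\section{Extending to Local Paths, Sequential Predictions, and Nonlinear Heads}\label{sec:seq}

We now give each sample its own head $g_i:\R^d\to\R$, and set
\[
\Lc(W)=\frac1n\sum_{i=1}^n\ell\big(g_i(X_i^\top s_i)\big),\qquad\gamma_{it}=g_i(x_{it}).
\]
Definition~\ref{def:opt} applies to these scores. The sequence-to-sequence model of \cite{TLTO23} has several queries $z_{ik}$, labels $Y_{ik}$, and heads $h_k$ per input. It takes the form above, up to a constant factor in $\Lc$, when each pair $(i,k)$ is treated as one sample with head $Y_{ik}h_k$. We use their condition on the heads, which linear heads satisfy.

\begin{assumption}\label{ass:head}
Each $g_i$ is Lipschitz, and $g_i(X_i^\top p)\le\gamma_{i\alpha_i}-c(1-p_{\alpha_i})$ for every probability vector $p$ supported on $\{\alpha_i\}\cup\{t:(i,t)\in\low\}$.
\end{assumption}

Their local path is taken over the cone
\[
\cone=\big\{W\in\Rm:\ \text{for each }(i,\tau)\in\high\text{ some }(i,t)\in\low\text{ has }(x_{it}-x_{i\tau})^\top Wz_i\ge\eps\|W\|\big\}.
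\]

\begin{theorem}[{cf.\ \cite[Theorems 7 and 9]{TLTO23}}]\label{thm:localrp}
Suppose Assumption~\ref{ass:head} holds, and let \eqref{dsvm} have solution set $\Wc$ and value $1/\Xi$. For $\eps>0$, let $\Kc$ be either $\cone$ or $\Dc_{\eps,0}\cap\Rm$, and suppose that $\Kc$ meets $\Wc$. Fix $R_0\ge C/\eps$ with $C$ sufficiently large, and let $W_R$ minimize $\Lc$ over $\{W\in\Kc:R_0\le\|W\|_\diamond\le R\}$. Then
\[
\operatorname{dist}\big(W_R/(R\Xi),\Wc\big)\to0\qquad\text{as }R\to\infty.
\]
If $\high$ is empty, the same holds with $\Kc=\Rm$ and $R_0=0$.
\end{theorem}

The condition $\Kc\cap\Wc\neq\emptyset$ is necessary for the conclusion, because $\Kc$ is a closed cone and so contains every limit point of the normalized path. To see when it holds, let $\alpha$ be locally optimal with solution $U$, and let $\eps$ be small. If every sample has a support index, that index serves as $(i,t)$ in the definition of $\cone$, so $U\in\cone$. The proof in \cite{TLTO23} tacitly assumes this situation, and the statement can fail otherwise (Appendix~\ref{app:ex}). The second choice of $\Kc$ covers every locally optimal $\alpha$, since $U\in\Dc_{\eps,0}$ by Definition~\ref{def:opt}.

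\section{Related work}\label{sec:related}

\subsection{Implicit regularization in linear models}

Margin maximization along regularization paths was proved in \cite{RZH03} by comparison with the max-margin ray, and Lemma~\ref{lem:path} is a version of that argument. The passage from $(K,Q)$ to the nuclear norm is the variational formula used in \cite{SRJ04}. For GD on separable data, the max-margin limit is due to \cite{SHN18}, from which we borrow the use of $be^{-b}\le1$.

Splitting the iterate along and across the max-margin direction is an idea of \cite{JT19,WBL23}, and these are the closest precedents for Lemma~\ref{lem:step}. They control the orthogonal part by showing that the gradient pulls it back when it is large. This requires nondegenerate support vectors that span the data. We ask only for $\|V\|^2=O(r)$, which holds without any such condition and is enough for convergence in direction. Comparing a squared norm with a linear measure of progress is in the spirit of the perceptron proof \cite{Nov62}.

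\subsection{Implicit bias of attention}

The attention SVM, local optimality, and the division into low and high tokens are due to \cite{TLZO23,TLTO23}. Their GD proofs rest on the inequality
\[
\big\langle-\nabla\Lc(W),\,U/\|U\|\big\rangle\ge(1-\eps)\big\langle-\nabla\Lc(W),\,W/\|W\|\big\rangle,
\]
established for every $\eps$ beyond a radius $R_\eps$. In \cite{TLTO23} it takes an expansion of the softmax Jacobian, two scenarios according to the distance from $U$, and further partitions of the samples and tokens. A smoothness bound, a descent lemma, two-sided gradient bounds, and a four-step argument complete the proof. Appendices~\ref{app:step} and~\ref{app:local} replace all of this.

The same inequality is used in \cite{VDT24}, with a three-way partition of the samples, to obtain global rates for normalized GD under further assumptions on the data. In \cite{JTA26} the local theorem is extended to $\ell_p$ mirror descent with small steps, using two nested cones. For $p=2$, their bound on the squared error in \eqref{conv} is $O((\log\log k)^2/\log k)$. Other work treats gradient flow on $(K,Q)$ \cite{SCWZ24}, next-token prediction \cite{LHI24}, and the squared loss \cite{GCB26}. We do not address these other algorithms and models.

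\section{Discussion and Open Problems}\label{sec:disc}

The SVM equivalence uses one feature of softmax: relative to the selected token, token $j$ has weight $e^{-\ip{F_j}{W}}$. In the relevant regions, this makes the excess risk, the size of the gradient, and the progress along $U$ all of order $e^{-\rho(W)}$. Two questions remain outside the argument.
\begin{itemize}
\item \textbf{GD on $(K,Q)$:} Our coordinates rely on $U$ being a Euclidean projection. Is there a counterpart of \eqref{step} for the nuclear norm?
\item \textbf{Arbitrary initialization:} Lemma~\ref{lem:step} applies only once the margin is large. What determines the selection $\alpha$ before that time?
\end{itemize}

\appendix

\paragraph{Roadmap.} Appendix~\ref{app:rp} proves Theorem~\ref{thm:rp}. Appendix~\ref{app:gd} treats gradient descent, and its first two subsections are a complete proof of Theorem~\ref{thm:local}, given \eqref{leak}. Appendix~\ref{app:localrp} proves Theorem~\ref{thm:localrp}. Appendix~\ref{app:ex} gives two examples concerning the hypotheses.

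\section{Convergence of the Regularization Path}\label{app:rp}

Write $\bar\gamma_i=\sum_ts_{it}\gamma_{it}$, so that \eqref{erm} reads $\Lc=\frac1n\sum_i\ell(\bar\gamma_i)$. By the definition of softmax,
\begin{equation}\label{ratio}
s_{it}=s_{i\alpha_i}e^{-\ip{F_{it}}{W}}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:leak}}

By \eqref{ratio}, each term of $q$ is at most $e^{-\rho}$. If $(i,t)$ attains the minimum defining $\rho$, then $s_{i\alpha_i}(1+e^{-\rho})=s_{i\alpha_i}+s_{it}\le1$. Hence $q\ge1-s_{i\alpha_i}\ge1/(1+e^\rho)$, which proves \eqref{leak}.

If $\high$ is empty, every gap $\gamma_{i\alpha_i}-\gamma_{it}$ with $(i,t)\in J$ is positive. The mean value theorem and $-\ell'\asymp1$ then give
\[
\Lc-\Lc_\alpha\asymp\sum_i(\gamma_{i\alpha_i}-\bar\gamma_i)=\sum_{(i,t)\in J}s_{it}(\gamma_{i\alpha_i}-\gamma_{it})\asymp q.\tag*{$\square$}
\]

\subsection{Proof of Lemma~\ref{lem:path}}

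For large $R$, the matrix $R\Xi U$ lies in $\Ac$, has $\diamond$-norm $R$, and has margin $R\Xi$. Thus $\Lc(W_R)\le\Lc(R\Xi U)$. Since $\Lc-\Lc_\alpha\asymp q$ on $\Ac$, we get from \eqref{leak} that
\[
\frac1{1+e^{\rho(W_R)}}\le q(W_R)\le Cq(R\Xi U)\le Ce^{-R\Xi}.
\]
So $\rho(W_R)\ge R\Xi-O(1)$. The matrices $W_R/(R\Xi)$ lie in the compact set $\{W\in\Rm:\|W\|_\diamond\le\|U\|_\diamond\}$, and each of their limit points has margin at least $1$. Each limit point therefore belongs to $\Wc$. \qed

\subsection{Proof of Theorem~\ref{thm:rp}}

By Lemma~\ref{lem:leak}, Lemma~\ref{lem:path} applies with $\Ac=\Rm$. The Frobenius norm with no rank constraint gives the first item. The nuclear norm gives the second, because
\[
\{KQ^\top:\|K\|^2+\|Q\|^2\le2R\}=\{W\in\Rm:\|W\|_\star\le R\}.
\]
For $\subseteq$, sum over columns: $\|KQ^\top\|_\star\le\sum_l\|K_{:l}\|\,\|Q_{:l}\|\le\frac12(\|K\|^2+\|Q\|^2)$. For $\supseteq$, take a compact singular value decomposition $W=A\Sigma B^\top$ and set $K=A\Sigma^{1/2}$, $Q=B\Sigma^{1/2}$, padded with zero columns. \qed

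\section{Convergence of Gradient Descent}\label{app:gd}

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Let $W=rU+V\in\Dc_{\eps,M}$. Put $\rho=\rho(W)$, $G=-\nabla\Lc(W)$, and $b_j=\ip{F_j}{W}-\rho\ge0$. Since $b_j\ge\eps\|W\|>0$ on $\high$, some $j\in\low$ has $b_j=0$.

\smallskip
\noindent\textbf{Step 1: The SVM geometry.} The matrix $U$ has least norm in the convex feasible set of \eqref{svm}, and this set contains $W/\rho$. Hence $\ip{U}{W/\rho-U}\ge0$, which says that $r\ge\rho$. Since $\ip{F_j}{U}\ge1$, it follows that
\begin{equation}\label{geom}
\ip{F_j}{V}=\ip{F_j}{W}-r\ip{F_j}{U}\le b_j\qquad\text{for all }j\in J.
\end{equation}

\noindent\textbf{Step 2: The gradient.} Differentiating the softmax gives $\nabla\bar\gamma_i=\sum_{t\ne\alpha_i}s_{it}(\bar\gamma_i-\gamma_{it})F_{it}$. By \eqref{ratio},
\[
e^\rho G=\sum_{j\in J}w_je^{-b_j}F_j,\qquad w_{it}=\tfrac1n|\ell'(\bar\gamma_i)|\,s_{i\alpha_i}\,(\bar\gamma_i-\gamma_{it}).
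\]
The $w_j$ are bounded. As $M\to\infty$, the following hold uniformly on $\Dc_{\eps,M}$.
\begin{itemize}
\item By \eqref{leak}, $s_{i\alpha_i}\to1$ and $\bar\gamma_i\to\gamma_{i\alpha_i}$. So eventually $w_j\ge c$ for all $j\in\low$.
\item The terms with $j\in\high$ have norm at most $Ce^{-\eps\|W\|}$. Their inner products with $U$ and $V$ tend to $0$, because $\|V\|\le\|W\|$ and $\|W\|\ge r\|U\|\ge M\|U\|$.
\end{itemize}
For large $M$ we conclude that
\begin{equation}\label{three}
\|G\|\le Ce^{-\rho},\qquad\ip{G}{U}\ge ce^{-\rho},\qquad\ip{G}{V}\le Ce^{-\rho}.
\end{equation}
The first bound uses $b_j\ge0$. For the second, every low term contributes positively to $e^\rho\ip{G}{U}$, and one with $b_j=0$ contributes at least $c$. For the third, \eqref{geom} bounds the contribution of each low term to $e^\rho\ip{G}{V}$ by $w_jb_je^{-b_j}\le w_j$.

\smallskip
\noindent\textbf{Step 3: The update.} The matrix $V^+$ is the projection of $V+\eta G$ onto $U^\perp$. By \eqref{three} and $\rho>0$,
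\[
r^+-r=\frac{\eta\ip{G}{U}}{\|U\|^2}\ge c\eta e^{-\rho},\qquad
\|V^+\|^2-\|V\|^2\le2\eta\ip{G}{V}+\eta^2\|G\|^2\le C(1+\eta)\,\eta e^{-\rho}.
\]
Together with $\rho\le r$, these give \eqref{step}. In particular $G\ne0$.

Now let $W(k)=r_kU+V_k$ stay in $\Dc_{\eps,M}$. The first inequality of \eqref{step} gives $e^{r_{k+1}}\ge e^{r_k}+c\eta$, so $r_k\ge\log(c\eta k)\to\infty$. Summing the second gives $\|V_k\|^2\le\|V_0\|^2+C(1+\eta)r_k$. The angle $\theta_k$ between $W(k)$ and $U$ is acute, and
\[
\tan^2\theta_k=\frac{\|V_k\|^2}{r_k^2\|U\|^2}=O(1/r_k)=O(1/\log k).
\]
This proves \eqref{conv}. \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

Local optimality says that $\ip{F_j}{U}>\rho(U)=1$ for $j\in\high$. By continuity at $U$ and homogeneity, there are $\eps,\delta>0$ such that every $W=rU+V$ with $\|V\|\le\delta r$ satisfies
\[
\rho(W)\ge r/2,\qquad\ip{F_j}{W}\ge\rho(W)+\eps\|W\|\quad\text{for all }j\in\high.
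\]
Take $M$ and $C$ from Lemma~\ref{lem:step} for this $\eps$, and set
\[
r_*=\max\{2M,\ C(1+\bar\eta)/\delta^2\},\qquad\Kc=\{rU+V:\ r\ge r_*,\ \|V\|\le\delta r\}.
\]
Then $\Kc\subseteq\Dc_{\eps,M}$. A step with $\eta\le\bar\eta$ from a point of $\Kc$ lands in $\Kc$, since \eqref{step} gives $r^+>r$ and
\[
\|V^+\|^2\le\delta^2r^2+\delta^2r(r^+-r)=\delta^2rr^+\le(\delta r^+)^2.
\]
By Lemma~\ref{lem:step}, $\Kc$ contains no stationary point and every trajectory that starts in $\Kc$ obeys \eqref{conv}.

Finally, let $\Lambda=(\|U\|^2+\delta^2)^{1/2}$, $\mu=1-\|U\|/\Lambda$, and $R=\Lambda r_*$. Membership in $\Cc_{\mu,R}(U)$ means $\Lambda r_*\le\|W\|\le\Lambda r$, which forces $r\ge r_*$ and $\|V\|\le\delta r$. So $\Cc_{\mu,R}(U)\subseteq\Kc$. \qed

\subsection{Proof of Theorem~\ref{thm:global}}

The first item is Lemma~\ref{lem:step} with $\high$ empty. For the second, Lemma~\ref{lem:leak} gives
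\[
\frac1{1+e^{\rho(W(k))}}\le q(W(k))\le Cq(W(1))\le Ce^{-M'},
\]
and we choose $M'$ so that the right side is at most $1/(1+e^M)$. \qed

\section{Local Regularization Path: Proof of Theorem~\ref{thm:localrp}}\label{app:localrp}

The proof of Lemma~\ref{lem:path} did not use the form of $\Lc$. It therefore suffices to show that $\Lc-\Lc_\alpha\asymp q$ on $\Ac=\{W\in\Kc:\|W\|_\diamond\ge R_0\}$.

Split the leak as $q=q_{\low}+q_{\high}$. In each $s_i$, move the mass of the high tokens to $\alpha_i$. The heads are Lipschitz, so this changes the risk by at most $Cq_{\high}$. After the move, Assumption~\ref{ass:head} and $-\ell'\asymp1$ show that the risk exceeds $\Lc_\alpha$ by an amount $\asymp q_{\low}=q-q_{\high}$. Hence, for every $W$,
\[
cq-Cq_{\high}\le\Lc-\Lc_\alpha\le Cq.
\]
This finishes the proof if $\high$ is empty. Otherwise let $j\in\high$. On $\cone$, comparison with a low token of the same sample gives $s_j\le e^{-\eps\|W\|}q$. On $\Dc_{\eps,0}$, \eqref{ratio} and \eqref{leak} give $s_j\le e^{-\eps\|W\|}e^{-\rho}\le2e^{-\eps\|W\|}q$. In both cases $q_{\high}\le2nTe^{-\eps\|W\|}q$. On $\Ac$ we have $\|W\|\ge cR_0$ by equivalence of norms. So once $\eps R_0$ exceeds a large enough constant, the term $Cq_{\high}$ in the display is at most half of $cq$. \qed

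\section{Two Examples Concerning the Hypotheses}\label{app:ex}

\paragraph{The derivative of the loss must not vanish.} Assumption 1 of \cite{TLTO23} asks that $\ell$ be strictly decreasing, and its proofs use this in the form $-\ell'\ge c>0$ on bounded intervals. The weaker literal reading does not suffice. Take $\ell(u)=-u^3$, $n=T=d=2$, $v=e_1$, $Y_i=1$, $z_i=e_i$, and
\[
(x_{11},x_{12})=(0,-e_1),\qquad(x_{21},x_{22})=(2e_1,e_1).
\]
The risk depends only on $(a,b)=(W_{11},W_{12})$. The SVM solution for the optimal tokens has $(a,b)=(1,1)$, while
\[
\Lc-\Lc_{\opt}\asymp(1+e^a)^{-3}+(1+e^b)^{-1}.
\]
Comparison with $(a,b)=R(1,3)/\sqrt{10}$ shows that $\bar W_R$ has $a\ge R/\sqrt{10}-O(1)$ and $b\ge3R/\sqrt{10}-O(1)$. Its limiting direction is therefore $(1,3)$. GD started with $a,b\ge0$ has the same limiting direction, because the increments of $e^{3a}$ and $e^b$ stay between two positive constants.

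\paragraph{Local optimality does not place an SVM solution in $\cone$.} Take $d=m=1$, $n=T=2$, $v=1$, and $(x_{i1},x_{i2})=(1,0)$ for both samples. Let $(Y_1,z_1)=(1,1)$, $(Y_2,z_2)=(-1,2)$, and $\alpha=(1,1)$. Then $U=1$, and the only support index is $(1,2)\in\low$, so $\alpha$ is locally optimal. The second sample has a high token and no low token. Hence $\cone$ is empty for every $\eps>0$, and there is no path over it. Theorem~\ref{thm:local}, and Theorem~\ref{thm:localrp} with $\Kc=\Dc_{\eps,0}$, both apply to this example.

\end{document}
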